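# Scalarizing approximate proper efficiency with countably many criteria: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoseinpoor and Ghaznavi stated necessary and sufficient conditions for approximate proper efficiency when the objective vectors are bounded sequences, using weighted sums and augmented weighted Tchebycheff norms. We show that approximate proper efficiency is equivalent to a single scalar inequality. Both Tchebycheff conditions (with a bounded utopia vector, as in the original setting) and the sufficient weighted sum condition then follow in a few lines each, with the original tolerances and without convexity. The remaining assertion, the necessary weighted sum condition, is false for infinitely many criteria, even for convex problems. Under generalized subconvexlikeness, we prove it with a strictly positive linear functional in place of the weights, and we determine exactly when summable weights exist.

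**Keywords:** Multiobjective optimization, Approximate proper efficiency, Scalarization, Infinitely many criteria.

**Mathematics Subject Classification:** Primary 90C29; Secondary 90C48.

## 1 Introduction

An efficient solution of a multicriteria problem may allow a gain in one objective that is arbitrarily large compared with the losses in the others. Geoffrion's proper efficiency [7] excludes this behaviour. With finitely many criteria, properly efficient points are generated by positive weighted sums in the convex case [7], and by Tchebycheff-type problems in general [3, 16]. Li and Wang [12] introduced an approximate version, whose scalarizations were studied in [8, 9, 13].

For countably many criteria, Engau [4, 5] allowed the trade-off bound to depend on the criterion being improved. Hoseinpoor and Ghaznavi [11] carried this idea over to approximate solutions. Their main result is a characterization made of four implications: sufficiency and necessity for weighted sums (Theorems 3.2 and 3.5), and sufficiency and necessity for the augmented weighted Tchebycheff problem (Theorems 4.2 and 4.3). Each has a separate proof. Our references to [11] are to its accepted version.

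We replace these arguments by one elementary lemma: a point is approximately properly efficient exactly when some positive average of the gains is bounded by a fixed multiple of the largest loss. Theorems 3.2, 4.2 and 4.3 of [11] follow at full strength, and their proofs use no external result. The fourth implication cannot be proved as stated, because a convex counterexample refutes it. We derive a corrected version from the same lemma by separating two convex sets.

Several ingredients have precedents. Condition (b) of our lemma is a coordinatewise analogue of the super efficiency inequality of Borwein and Zhuang [2]. Enlarging the ordering cone is Henig's idea [10], and descriptions of proper efficiency by sublinear functionals appear in Weidner [17] and García-Castaño et al. [6]. Zamani and Soleimani-damaneh [18] treat many scalarizations together for exact solutions and finitely many criteria. They rely on the equivalence of the Geoffrion, Benson and Henig notions, which we do not need. We keep the usual reciprocal Tchebycheff weights, as in [11]. Damping the $i$th inequality by its trade-off bound also occurs in [11], in the argument for Theorem 3.5; here it is applied directly to the definition. Multipliers more general than summable sequences are familiar for infinite systems of inequalities [1, 14]. Our account of Engau's work is second-hand, mainly from [11], and we make no claim about his precise hypotheses or proofs.

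Section 2 contains the definitions and the lemma. Section 3 treats weighted sums. Section 4 treats the Tchebycheff problem and depends only on Section 2. Two examples are given in Section 5, and Section 6 summarizes the results.

## 2 Basic definitions and the trade-off inequality

Let $I=\{0,\dots,n\}$ or $I=\{0,1,2,\dots\}$, and let $D=\ell^\infty(I)$ with the supremum norm. We write $z\geqq z'$ if $z_i\geqslant z'_i$ for all $i$, and put

$$D_\geqq=\{z\in D: z\geqq0\},\qquad D_\geq=D_\geqq\setminus\{0\},\qquad D_>=\{z\in D:z_i>0\ \ \forall i\}.$$

The unit vectors are $e^i$, and $\mathbf 1$ is the vector of ones. As in [11], positive weights are normalized, so they belong to

$$\Gamma=\Big\{\gamma\in D_>:\ \sum_{i\in I}\gamma_i=1\Big\}.$$

For $\gamma\in\Gamma$ and $z\in D$, the series $\langle\gamma,z\rangle=\sum_i\gamma_iz_i$ converges absolutely.

Given a nonempty set $X$ and a map $F=(f_i)_{i\in I}:X\to D$, we study the problem

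$$IMOP\qquad\min_{x\in X}F(x).\tag{2.1}$$

Fix $x^*\in X$ and $\epsilon\in D_\geqq$, and set

$$y(x)=F(x)-F(x^*)+\epsilon,\qquad Y=\{y(x):x\in X\}.$$

Negative coordinates of $y(x)$ are gains and positive ones are losses. The largest loss is measured by

$$p(z)=\sup_{j\in I}\max\{z_j,0\},\qquad z\in D.$$

In this notation, Definitions 2.1, 2.4(i) and 2.5 of [11] read as follows.

**Definition 2.1.** For $\delta\geqslant0$, the point $x^*$ is *$\delta$-optimal* for the minimization of $g:X\to\mathbb R$ if $g(x)-g(x^*)+\delta\geqslant0$ for all $x\in X$.

**Definition 2.2.** The point $x^*$ is *$\epsilon$-efficient* if every $y\in Y$ with a negative coordinate also has a positive one. It is *$\epsilon$-properly efficient* if, moreover, there are numbers $M_i>0$, $i\in I$, such that whenever $y\in Y$ and $y_i<0$, some $j\in I$ satisfies $y_j>0$ and $-y_i\leqslant M_iy_j$.

**Lemma 2.3.** *The following statements are equivalent.*

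*(a) The point $x^*$ is $\epsilon$-properly efficient.*

*(b) There are numbers $M_i>0$ such that $y_i+M_i\,p(y)\geqslant0$ for all $i\in I$ and $y\in Y$.*

*(c) There are $\gamma\in\Gamma$ and $K>0$ such that*

$$\langle\gamma,y\rangle+K\,p(y)\geqslant0,\qquad\forall y\in Y.\tag{2.2}$$

*Proof.* (a)⇒(b). The inequality is clear if $y_i\geqslant0$. Otherwise $-y_i\leqslant M_iy_j\leqslant M_i\,p(y)$ for some $j$.

(b)⇒(c). Take $\gamma\in\Gamma$ with $\gamma_i$ proportional to $2^{-i}/(1+M_i)$, so that $K=\sum_i\gamma_iM_i$ is finite. Multiply the $i$th inequality in (b) by $\gamma_i$ and sum.

(c)⇒(a). Let $y\in Y$ and $y_i<0$. Bounding every other coordinate by $p(y)$ in (2.2) gives

$$-\gamma_iy_i\leqslant(1+K)\,p(y).$$

Hence $p(y)>0$, and some $j$ has $y_j>p(y)/2>0$. Both requirements of Definition 2.2 follow, with $M_i=2(1+K)/\gamma_i$. □

## 3 The weighted sum approach

For $\gamma\in\Gamma$, consider

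$$\min_{x\in X}\ \langle\gamma,F(x)\rangle.\tag{3.1}$$

By Definition 2.1, $x^*$ is $\langle\gamma,\epsilon\rangle$-optimal for (3.1) if and only if $\langle\gamma,y\rangle\geqslant0$ for all $y\in Y$. The sufficient condition [11, Theorem 3.2] is now immediate.

**Theorem 3.1.** *Let $\gamma\in\Gamma$ and $0\leqslant\delta\leqslant\langle\gamma,\epsilon\rangle$. If $x^*$ is $\delta$-optimal for (3.1), then it is $\epsilon$-properly efficient for IMOP (2.1).*

*Proof.* We have $\langle\gamma,y\rangle\geqslant\langle\gamma,\epsilon\rangle-\delta\geqslant0$ on $Y$, so (2.2) holds with any $K>0$. □

The converse involves a convexity hypothesis.

**Definition 3.2.** A map $G:X\to D$ is *generalized subconvexlike* if, for all $x^1,x^2\in X$ and $\theta\in(0,1)$, there is $d\in D_>$ with the following property: for every $\eta>0$ there are $x^3\in X$ and $\upsilon>0$ such that

$$\eta d+\theta G(x^1)+(1-\theta)G(x^2)\geqq\upsilon G(x^3).$$

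The wording of [11, Definition 3.3] lets $d$ depend on $\eta$. Read literally, it holds for every map into $D$, since $d$ can be a large multiple of $\mathbf 1$. We therefore choose $d$ before $\eta$. A map with convex components on a convex set satisfies both versions.

Theorem 3.5 of [11] asserts that, if $y(\cdot)$ is generalized subconvexlike and $x^*$ is $\epsilon$-properly efficient, then $x^*$ is $\langle\gamma,\epsilon\rangle$-optimal for (3.1) for some $\gamma\in\Gamma$. Example 5.1 shows that this is false for infinite $I$, under either version of the definition. The following statement holds instead.

**Theorem 3.3.** *Let $y(\cdot)$ be generalized subconvexlike. Then $x^*$ is $\epsilon$-properly efficient if and only if there is a continuous linear functional $L$ on $D$, with $L>0$ on $D_\geq$, such that*

$$L(F(x))\geqslant L(F(x^*))-L(\epsilon),\qquad\forall x\in X.\tag{3.2}$$

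*Proof.* Condition (3.2) says that $L\geqslant0$ on $Y$. Given such an $L$, apply it to the inequality $y_ie^i+p(y)\mathbf 1\geqq y$. This gives Lemma 2.3(b) with $M_i=L(\mathbf 1)/L(e^i)$.

Conversely, let $x^*$ be $\epsilon$-properly efficient, and take $\gamma$ and $K$ from (2.2). The function $q=\langle\gamma,\cdot\rangle+Kp$ is continuous, sublinear, nondecreasing, and nonnegative on $Y$. Hence the sets

$$A=\{z\in D:q(z)<0\},\qquad B=\{z\in D: z\geqq\upsilon y+\eta\mathbf 1\text{ for some }y\in Y,\ \upsilon,\eta>0\}$$

are disjoint, and both are stable under multiplication by positive scalars. The set $A$ is open and convex, and it contains $-D_\geq$.

Let $y^1,y^2\in Y$ and $\upsilon_1,\upsilon_2,\eta>0$. Apply Definition 3.2 with $\theta=\upsilon_1/(\upsilon_1+\upsilon_2)$ and multiply by $\upsilon_1+\upsilon_2$. Since $d$ is bounded, a small enough error parameter gives $y^3\in Y$ and $\upsilon>0$ with

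$$\upsilon_1y^1+\upsilon_2y^2+\eta\mathbf 1\geqq\upsilon y^3+\tfrac\eta2\mathbf 1.$$

Thus $B$ is closed under addition, and so it is convex.

By the Hahn–Banach theorem [15, Theorem 3.4(a)], two disjoint nonempty convex sets $A$ and $B$, with $A$ open, admit a continuous linear functional $L$ and a number $r$ such that $L<r$ on $A$ and $L\geqslant r$ on $B$. Scaling points of both sets towards $0$ shows that $r=0$. Therefore $L>0$ on $D_\geq$, and $L(y+\eta\mathbf 1)\geqslant0$ for all $y\in Y$ and $\eta>0$. Let $\eta\to0$. □

Let $c_0$ be the subspace of sequences tending to zero, with $c_0=D$ when $I$ is finite.

**Corollary 3.4.** *Let $y(\cdot)$ be generalized subconvexlike and $Y\subseteq c_0$, the latter being automatic for finite $I$. If $x^*$ is $\epsilon$-properly efficient, then it is $\langle\gamma,\epsilon\rangle$-optimal for (3.1) for some $\gamma\in\Gamma$.*

*Proof.* Take $L$ from Theorem 3.3 and put $w_i=L(e^i)>0$. The partial sums of the $w_i$ are at most $L(\mathbf 1)$. Every $y\in Y$ is the norm limit of its finite truncations, so $\sum_iw_iy_i=L(y)\geqslant0$. Normalize $w$. □

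This leads to an exact criterion for the conclusion of [11, Theorem 3.5]. Products of sequences are taken coordinatewise.

**Corollary 3.5.** *Let $y(\cdot)$ be generalized subconvexlike. Then $x^*$ is $\langle\gamma,\epsilon\rangle$-optimal for (3.1) for some $\gamma\in\Gamma$ if and only if, for some $a\in c_0\cap D_>$, it is $a\epsilon$-properly efficient for the rescaled problem $\min_{x\in X}aF(x)$.*

*Proof.* Rescaling replaces $y(\cdot)$ by $ay(\cdot)$. This map takes values in $c_0$ and satisfies Definition 3.2 with $ad$ in place of $d$. If $x^*$ is $a\epsilon$-properly efficient, Corollary 3.4 gives $w\in\Gamma$ with $\sum_iw_ia_iy_i\geqslant0$ on $Y$. Normalize $wa$.

Conversely, given $\gamma$, put $a_i=(\sum_{k\geqslant i}\gamma_k)^{1/2}$, an empty sum being zero. Then $a\in c_0\cap D_>$, and

$$\gamma_i/a_i=(a_i^2-a_{i+1}^2)/a_i\leqslant2(a_i-a_{i+1}).$$

So the weights $\gamma_i/a_i$ are summable, and $\sum_i(\gamma_i/a_i)(a_iy_i)\geqslant0$ on $Y$. Normalize them and apply Theorem 3.1 to the rescaled problem. □

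## 4 The augmented weighted Tchebycheff approach

No convexity is assumed in this section. As in [11], we suppose that the utopia vector $u$, given by $u_i=\inf_{x\in X}f_i(x)-\beta$ for a fixed $\beta>0$, belongs to $D$. For $\lambda\in D_\geqq$, $\gamma\in\Gamma$ and $\varphi>0$, consider

$$\min_{x\in X}\ T(x)=S(x)+\varphi\langle\gamma,F(x)\rangle,\qquad\text{where}\quad S(x)=\sup_{i\in I}\lambda_i(f_i(x)-u_i).\tag{4.1}$$

Both optimality conditions come from taking suprema in the identity

$$\lambda_i(f_i(x)-u_i)+\lambda_i\epsilon_i=\lambda_i(f_i(x^*)-u_i)+\lambda_iy_i,\qquad y=y(x).\tag{4.2}$$

The first is [11, Theorem 4.2], where we also allow $\lambda$ to have zero entries.

**Theorem 4.1.** *Let $\lambda\in D_\geqq$, $\gamma\in\Gamma$, $\varphi>0$ and $0\leqslant\delta\leqslant\inf_i\lambda_i\epsilon_i+\varphi\langle\gamma,\epsilon\rangle$. If $x^*$ is $\delta$-optimal for (4.1), then it is $\epsilon$-properly efficient for IMOP (2.1).*

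*Proof.* Let $x\in X$ and $y=y(x)$. By (4.2), $S(x)+\inf_i\lambda_i\epsilon_i\leqslant S(x^*)+\|\lambda\|_\infty\,p(y)$. Hence

$$0\leqslant T(x)-T(x^*)+\delta\leqslant\|\lambda\|_\infty\,p(y)+\varphi\langle\gamma,y\rangle.$$

Thus (2.2) holds with any $K>\|\lambda\|_\infty/\varphi$. □

The second is [11, Theorem 4.3].

**Theorem 4.2.** *If $x^*$ is $\epsilon$-properly efficient for IMOP (2.1), then there are $\lambda\in D_>$, $\gamma\in\Gamma$ and $\varphi>0$ such that $x^*$ is $\delta$-optimal for (4.1) with $\delta=\sup_i\lambda_i\epsilon_i+\varphi\langle\gamma,\epsilon\rangle$.*

*Proof.* Take $\gamma$ and $K$ from (2.2), and put

$$\lambda_i=\frac1{f_i(x^*)-u_i},\qquad c=\frac1{\|F(x^*)-u\|_\infty},\qquad\varphi=\frac cK.$$

Then $0<c\leqslant\lambda_i\leqslant1/\beta$ and $S(x^*)=1$. Let $x\in X$ and $y=y(x)$. By $\epsilon$-efficiency, $y$ has a nonnegative coordinate, so $\sup_i\lambda_iy_i\geqslant c\,p(y)$. The right side of (4.2) is $1+\lambda_iy_i$, and therefore $S(x)+\sup_i\lambda_i\epsilon_i\geqslant1+c\,p(y)$. Consequently,

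$$T(x)-T(x^*)+\delta\geqslant c\,p(y)+\varphi\langle\gamma,y\rangle=\varphi\big(K\,p(y)+\langle\gamma,y\rangle\big)\geqslant0.\qquad\square$$

**Remark 4.3.** The proof in [11] leaves $\gamma$ unspecified and takes $\varphi=c/M_i$, where the index $i$ depends on the point being compared with $x^*$. When the $M_i$ are unbounded, this does not produce one $\varphi>0$ valid on all of $X$. The averaging in Lemma 2.3 closes this gap. Example 5.2 shows that $\gamma$ must be adapted to the problem.

## 5 Examples

In both examples $I=\{0,1,2,\dots\}$. The first refutes Theorem 3.5 and Corollary 3.6 of [11] for every tolerance vector $\epsilon$.

**Example 5.1.** Fix $\epsilon\in D_\geqq$. On $X=[0,1]^2$, define the continuous convex functions

$$f_0(t,s)=-t+s\epsilon_0,\qquad f_j(t,s)=t^{1+1/j}+s\epsilon_j\quad(j\geqslant1),$$

and let $x^*=(0,1)$. Then $F(x^*)=\epsilon$, so $y(\cdot)=F(\cdot)$. Only $y_0$ can be negative. If it is, then $t>0$, and for all large $j$ we have

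$$0<-y_0\leqslant t\leqslant2t^{1+1/j}\leqslant2y_j.$$

Thus $x^*$ is $\epsilon$-properly efficient, even with the common bound $M_i=2$. However, for every $\gamma\in\Gamma$, dominated convergence gives

$$\frac{\langle\gamma,y(t,0)\rangle}{t}=-\gamma_0+\sum_{j\geqslant1}\gamma_jt^{1/j}\longrightarrow-\gamma_0<0\qquad(t\downarrow0).$$

Hence $x^*$ is not $\langle\gamma,\epsilon\rangle$-optimal for (3.1) for any $\gamma\in\Gamma$.

The failure goes back to the theorem of the alternative [11, Theorem 3.4]. The convex functions $g_j(t)=2t^{1+1/j}-t$, $j\geqslant1$, are never all negative at a point of $[0,1]$. That theorem would therefore supply weights $w_j\geqslant0$ with sum $1$ such that $\sum_jw_jg_j\geqslant0$ on $[0,1]$. But for any weights $w_j\geqslant0$ with sum $1$, we have $\sum_jw_jg_j(t)/t\to-1$ as $t\downarrow0$.

**Example 5.2.** Fix $\gamma\in\Gamma$. Let $X=\{0,1,2,\dots\}$, $x^*=0$, $\epsilon=0$, and

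$$F(0)=0,\qquad F(k)=\frac{\gamma_k}{k}e^0-e^k\quad(k\geqslant1).$$

The utopia vector is bounded, and $x^*$ is properly efficient with $M_0=1$ and $M_k=k/\gamma_k$ for $k\geqslant1$. For every $\lambda\in D_\geqq$ and $\varphi>0$, identity (4.2) gives

$$T(k)-T(0)\leqslant\gamma_k\left(\frac{\|\lambda\|_\infty+\varphi\gamma_0}{k}-\varphi\right),$$

which is negative for large $k$. So the vector $\gamma$ in Theorem 4.2 cannot be prescribed in advance.

## 6 Conclusions

Countably many trade-off bounds can be averaged into the single inequality (2.2) without changing the solution concept. This gives three of the four implications of [11] directly, with no additional hypotheses. The fourth is false in general, and the same inequality yields its corrected forms. Tables 1 and 2 collect the results.

**Table 1: Weighted sums**

| Conditions | Result | Reference |
|---|---|---|
| $\gamma\in\Gamma$, $\delta\leqslant\langle\gamma,\epsilon\rangle$ | $\delta$-optimal ⇒ $\epsilon$-proper | Theorem 3.1 |
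| Definition 3.2 for $y(\cdot)$ | $\epsilon$-proper ⇔ (3.2) for some strictly positive $L$ | Theorem 3.3 |
| Definition 3.2 for $y(\cdot)$, $Y\subseteq c_0$ | $\epsilon$-proper ⇒ $\langle\gamma,\epsilon\rangle$-optimal for some $\gamma\in\Gamma$ | Corollary 3.4 |
| Convexity alone, $I$ infinite | The preceding implication can fail | Example 5.1 |

**Table 2: The augmented weighted Tchebycheff problem, with $u\in D$**

| Conditions | Result | Reference |
|---|---|---|
| Any $\lambda\in D_\geqq$, $\gamma\in\Gamma$, $\varphi>0$; $\delta\leqslant\inf_i\lambda_i\epsilon_i+\varphi\langle\gamma,\epsilon\rangle$ | $\delta$-optimal ⇒ $\epsilon$-proper | Theorem 4.1 |
| Suitable $\lambda\in D_>$, $\gamma\in\Gamma$, $\varphi>0$; $\delta=\sup_i\lambda_i\epsilon_i+\varphi\langle\gamma,\epsilon\rangle$ | $\epsilon$-proper ⇒ $\delta$-optimal | Theorem 4.2 |

## References

[1] Bachir, M., Lyu, R.: Alternative theorem for sequences of functions and applications to optimisation. arXiv:2412.05614 (2024)

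[2] Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc., 338, 105-122 (1993)

[3] Choo, E.U., Atkins, D.R.: Proper efficiency in nonconvex multicriteria programming. Math. Oper. Res., 8(3), 467-470 (1983)

[4] Engau, A.: Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. J. Optim. Theory Appl., 165, 439-457 (2015)

[5] Engau, A.: Proper efficiency and tradeoffs in multiple criteria and stochastic optimization. Math. Oper. Res., 42(1), 119-134 (2017)

[6] García-Castaño, F., Melguizo-Padial, M.Á., Parzanese, G.: Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization. arXiv:2401.07352 (2024)

[7] Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl., 22, 618-630 (1968)

[8] Ghaznavi-ghosoni, B.A., Khorram, E.: On approximating weakly/properly efficient solutions in multi-objective programming. Math. Comput. Model., 54, 3172-3181 (2011)

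[9] Ghaznavi-ghosoni, B.A., Khorram, E., Soleimani-damaneh, M.: Scalarization for characterization of approximate strong/weak/proper efficiency in multiobjective optimization. Optimization, 62(6), 703-720 (2013)

[10] Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl., 36(3), 387-407 (1982)

[11] Hoseinpoor, N., Ghaznavi, M.: Identifying approximate proper efficiency in an infinite dimensional space. RAIRO Oper. Res., 57(2), 697-714 (2023), doi:10.1051/ro/2023019

[12] Li, Z., Wang, S.: ε-Approximate solutions in multiobjective optimization. Optimization, 44, 161-174 (1998)

[13] Liu, J.C.: ε-Properly efficient solutions to nondifferentiable multiobjective programming problems. Appl. Math. Lett., 12, 109-113 (1999)

[14] Montiel López, P., Ruiz Galán, M.: Revisiting the Hahn-Banach theorem and nonlinear infinite programming. arXiv:1610.00885 (2016)

[15] Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)

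[16] Steuer, R.E., Choo, E.U.: An interactive weighted Tchebycheff procedure for multiple objective programming. Math. Program., 26, 326-344 (1983)

[17] Weidner, P.: Proper efficiency and cone efficiency. arXiv:1705.11124 (2017)

[18] Zamani, M., Soleimani-damaneh, M.: Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches. arXiv:1907.01965 (2019)
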